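# How Many Doses, and When to Stop? Optimal Costs for Value-Based Dose-Finding Trials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chick, Gans, and Yapar (2021) proposed heuristics for sequential trials of correlated arms, with dose finding as a leading application. We determine how well any policy can do in that application. We assume $M$ equally spaced doses, a fixed squared exponential prior with constant mean, a common known variance and sampling cost, and no discounting, implementation costs, or delay. Let $P$ be the size of the adopting population and $L=\log P/\log\log P$. For large $P$, uniformly in $M\ge2$, the least expected total cost has exact order
$$\min\{M^2P^{1/3},\;M^{2/3}L^{4/3}P^{1/3},\;LP^{1/2}\}.$$
We find the leading constant when $M\to\infty$ with $\limsup M/L<2/3$, and when $L\ll M\ll P^{1/4}L^{-1/2}$. In the first case, borrowing information across doses has no first-order value. We also find the optimal orders for fixed sample size and one-stage trials. The factor saved by adaptive stopping falls from order $P^{1/6}$ for a fixed number of doses to order $\sqrt{\log\log P}$ once $M\ge P^{1/4}L^{-1/2}$.

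**Keywords:** clinical trials • dose finding • optimal stopping • ranking and selection • Gaussian processes • lower bounds

## 1. Introduction

The designer of a dose-finding trial must decide how many doses to offer, which dose each patient receives, and when to stop. Chick, Gans, and Yapar (2021), hereafter CGY, treat the last two decisions as an economic problem in which similar doses have correlated mean rewards. They develop the cPDE family of heuristics and prove that its allocation policies are consistent.

In their experiment with 80 arms, an optimized fixed sample size with adaptive allocation costs less than every adaptive stopping time tested. CGY leave better stopping times to future work, and their Section 2.4 poses the question of what full adaptivity is worth. We answer that question for their dose-finding prior, up to constant factors as the population grows. Our lower bounds apply to all policies, and we construct designs that match them. Three lines of work are closest.

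*Economic stopping problems* go back to Chernoff (1961), who studied the sign of a normal mean under a linear loss and a sampling cost. That problem has cost scale $P^{1/3}$ (see also Bickel and Yahav 1972). Chick and Frazier (2012) and Chick et al. (2017) adapt it to simulation and to two-arm trials, and Chick et al. (2026) review the area. We obtain results that hold as the number of correlated arms grows.

*Bayesian simple regret* is the opportunity cost per patient after $n$ observations. Komiyama et al. (2021) prove that it has order $1/n$ for a fixed number of Bernoulli arms under regular priors. For Gaussian process priors on an interval, Scarlett (2018) bounds the optimal cumulative regret between orders $\sqrt n$ and $\sqrt{n\log n}$. Neither paper treats the choice of a stopping time. Like theirs, our order lower bounds compare nearby instances of almost equal prior weight.

*Slope estimation* benefits from observations far from the point of interest when the response is smooth (Polyak and Tsybakov 1990, Dette et al. 2010). We use this idea through the duality of Elfving (1952). On a dose grid, it requires bounds for polynomials that are controlled only at equally spaced points, a subject studied by Rakhmanov (2007).

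We know of no earlier result that gives the optimal cost jointly in $M$ and $P$.

### 1.1. Overview

Section 2 states the model. Section 3 gives the optimal cost, and Section 4 describes a design that attains its order. Section 5 treats less adaptive comparators, and Section 6 discusses limitations. Appendix A lists standard facts. Appendix B contains the proofs.

## 2. Model for Dose-Finding Trials on a Grid

### 2.1. Doses, Prior, and Outcomes

We use the model of CGY's Sections 2 and 6.1, in the form taken by their Sections 7.2 and 7.3.

**Assumption 1.** (i) *The doses are $G=\{0,h,\dots,1\}$, where $h=1/(M-1)$.* (ii) *Dose $x$ has mean reward $f(x)$, where $f$ is a Gaussian process with constant mean and covariance $\sigma^2e^{-\zeta(x-y)^2}$.* (iii) *An observation at $x$ costs $c$, is seen immediately, and equals $f(x)$ plus independent $\mathcal N(0,\lambda)$ noise.* (iv) *There is no discounting or implementation cost. The positive parameters $\sigma,\zeta,\lambda,c$ are known and fixed.*

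The prior mean is irrelevant, so we set it to zero.

### 2.2. The Design Problem

A policy samples doses sequentially, stops at a time $T$, and selects $\mathcal D\in G$ for $P$ patients. Its expected total cost is
$$\mathrm{TC}=\mathbb E\big[cT+P\{\max\nolimits_G f-f(\mathcal D)\}\big].$$
Minimizing TC is equivalent to maximizing CGY's objective. We consider three infima:

- $\mathrm{TC}^*$, over all nonanticipating policies;
- $\mathrm{TC}_{\rm fix}$, over policies with deterministic $T$ and adaptive allocation;
- $\mathrm{TC}_{\rm one}$, over one-stage policies, which fix $T$ and all assignments in advance.

Independent randomization does not change these infima, because one can condition on it.

We write $\lesssim$ and $\asymp$ for bounds that hold for all $M\ge2$ and $P\ge P_0$. The constants and $P_0$ depend only on $\sigma,\zeta,\lambda,c$. Define
$$L=\frac{\log P}{\log\log P},\qquad K=\min\{M,L\},\qquad M_*=P^{1/4}L^{-1/2},\qquad H=1/M_*.$$

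## 3. Cost of the Optimal Fully Sequential Trial

### 3.1. Three Regimes

**Theorem 1.** *Under Assumption 1,*
$$\mathrm{TC}^*\asymp\begin{cases}M^2P^{1/3},&2\le M\le L,\\ M^{2/3}L^{4/3}P^{1/3},&L\le M\le M_*,\\ LP^{1/2},&M\ge M_*.\end{cases}$$

The intuition is that most of the cost comes from near ties between adjacent doses at the peak. Such ties have total density of order $M^2$.

At the accuracy that matters, $f$ is a polynomial of degree of order $L$. When $M\gg L$, other doses can therefore help to resolve a tie, reducing the standard error by a factor of order $M/L$. Beyond $M_*$ doses, it no longer pays to distinguish neighbors.

### 3.2. Exact Constants

Let $W$ be a Brownian motion with unknown drift $u$. A *sign test* is a possibly randomized stopping time $\tau$ together with a guess of the sign of $u$. Write $\operatorname{err}(u)$ for its error probability and $R(u)=\mathbb E_u\tau+|u|\operatorname{err}(u)$ for its risk. Chernoff's problem with a flat prior has value
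$$\chi=\inf_{\text{tests}}\int_{\mathbb R}R(u)\,du\in(0,\infty).$$
Let $\nu=(4\pi\zeta\sigma^2)^{-1/2}$, the density of $f'(x)$ at zero. Also let
$$q(x)=\mathbb P\big(f(x)=\max\nolimits_{[0,1]}f\mid f'(x)=0\big)>0,\qquad \kappa=\frac{2\log(P/M)}{3\log\log P}.$$

**Theorem 2.** *Suppose Assumption 1 holds, $P\to\infty$, $M\to\infty$, and $M/M_*\to0$.*

(i) *If $\limsup M/L<2/3$, then*
$$\mathrm{TC}^*\sim\chi\nu(4c\lambda)^{2/3}M^2P^{1/3}\int_0^1q(x)\,dx.$$
*This is attained by a design that estimates each mean only from sample averages at that dose.*

(ii) *If $M/L\to\infty$, then*
$$\mathrm{TC}^*\sim\chi\nu(c\lambda)^{2/3}M^{2/3}\kappa^{4/3}P^{1/3}\int_0^1\frac{q(x)}{\{x(1-x)\}^{2/3}}\,dx.$$

In case (i), the correlation between adjacent doses tends to one. Even so, pooling data across doses does not improve the leading term.

## 4. A Design That Attains the Optimal Order

### 4.1. Estimating Differences Between Doses

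The distance over which a slope can be measured near $x$ is
$$\ell(x)=\{h^2+L^{-4}+x(1-x)L^{-2}\}^{1/2}.$$
For an interval $J\subseteq[0,1]$, set
$$\ell_J=\max_J\ell,\qquad N_J=\int_J\ell^{-1},\qquad v_J=\min\{N_J^2,N_J^{3/2}\}.$$
An event is *negligible* if its probability decays faster than every power of $P$.

**Proposition 1.** *Suppose Assumption 1 holds, $P\ge P_0$, and $L^4\le n\le P$. A nonadaptive design with at most $n$ observations on $G$ gives an estimate $\hat f$ on $J\cap G$ whose error $\xi=\hat f-f$ satisfies, outside a negligible event,*
$$|\xi(x)-\xi(y)|\le U\sqrt{v_J/n}.\tag{1}$$
*If $N_J\le1$, it also satisfies*
$$|\xi(x)|\le\frac U{\sqrt n},\qquad|\xi(x)-\xi(y)|\le\frac{U|x-y|}{\ell_J\sqrt n}.\tag{2}$$
*Here $U\ge0$ depends only on the sampling noise and has bounded sub-Gaussian norm. The negligible event is the same for all $J$ and $n$.*

### 4.2. Halving the Range of Contending Doses

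The design narrows an interval repeatedly, in the spirit of Kleinberg et al. (2008). It may continue to sample doses outside that interval.

A *window* is an interval $[a2^{-j-1},(a+2)2^{-j-1}]\subseteq[0,1]$, for integers $a,j\ge0$. Its *children* are its left, middle, and right halves. Each point lies in at most three windows of any given length.

Fix a candidate set $S\subseteq G$ and a window $J$ of length $r$ that meets $S$. Given $\hat f$, let $\hat x$ maximize it on $S\cap J$. To *move* is to pass to a child $J'$ containing $J\cap[\hat x-r/8,\hat x+r/8]$. Such a child always exists. The *loss* of the move is $\max_{S\cap J}f-\max_{S\cap J'}f$.

A *sequential step* at $J$ proceeds as follows.

1. Set $\varepsilon=(v_J/P)^{1/3}$ and $n_j=4^{-j}P\varepsilon$. Start at the largest $j$ with $n_j\ge L^4$.
2. Compute a fresh $\hat f$ from Proposition 1 with $n=n_j$.
3. Move if $j=0$, or if $\hat f(y)<\hat f(\hat x)-(j+1)2^j\varepsilon$ for every $y\in S\cap J$ with $|y-\hat x|>r/8$. Otherwise, reduce $j$ by one and return to 2.

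**Proposition 2.** *Under Assumption 1, if $r\ge H$, the expected sampling cost after the first round, plus $P$ times the expected loss, is*
$$\lesssim P^{1/3}r^{-2/3}\int_J\ell^{-4/3}.\tag{3}$$

If $h\ge H$, take $S=G$. Otherwise, take $S\subseteq G$ containing $0$ and $1$, with spacings between $H$ and $4H$. Start at $[0,1]$ and repeat sequential steps until the window is shorter than $\bar h=\max\{h,H\}$. Then select its only candidate. This design attains the order in Theorem 1.

## 5. Comparator Designs

### 5.1. Fixed Sample Size and One-Stage Trials

Let $\Lambda=\log(e\min\{M,L^2\}/K)$. This equals one for $M\le L$ and is asymptotic to $\log\log P$ for $M\ge L^2$.

**Theorem 3.** *Under Assumption 1, $\mathrm{TC}_{\rm fix}\asymp K\sqrt{\Lambda P}$ and $\mathrm{TC}_{\rm one}\asymp K^{3/2}\sqrt P$.*

The first lower bound covers every allocation policy paired with CGY's Fixed stopping time. The second covers their Equal, Random, and Variance allocations with that stopping time, because those assignments do not depend on outcomes.

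### 5.2. How Much Can Adaptive Stopping Save?

Dividing the first order in Theorem 3 by that in Theorem 1 gives the answer.

**Corollary 1.** *Under Assumption 1,*
$$\frac{\mathrm{TC}_{\rm fix}}{\mathrm{TC}^*}\asymp\sqrt\Lambda\,\max\Big\{1,\frac{P^{1/6}}{M^{2/3}K^{1/3}}\Big\}.$$

For fixed $M$, the ratio has order $P^{1/6}$. For $M\ge M_*$, no policy improves on the best fixed sample size trial by more than a factor of order $\sqrt{\log\log P}$. That remaining factor comes from peaks near the ends of the dose range, where slopes are hardest to measure.

## 6. Discussion and Conclusions

The value of a better stopping time depends strongly on the dose grid. On a coarse grid, the best dose is usually clear early, and adaptive stopping reserves large samples for rare ties. On a fine grid, near ties are routine, so a fixed sample size wastes much less.

These results are asymptotic for a fixed kernel. Because $L$ grows slowly and the constants depend on $\zeta$, the regime boundaries are not numerical advice for a particular trial. Our lower bounds apply to cPDE and to the correlated knowledge gradient, but we do not determine whether those policies attain them. Outside the two cases of Theorem 2, we determine orders only.

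## Appendix A. Standard Facts

We write $\|\cdot\|$ for the supremum norm, $\|p\|_G=\max_G|p|$, and $\mathcal T_k$ for the Chebyshev polynomial of degree $k$.

**A.1. Polynomials** (Borwein and Erdélyi 1995). If $\deg p\le k$ and $|p|\le1$ on $[a,b]$, the Markov and Bernstein inequalities give
$$|p'(x)|\le\min\{2k^2/(b-a),\ k/\sqrt{(x-a)(b-x)}\}.$$
When $[a,b]=[-1,1]$, we also have $|p(z)|\le e^{kt}$ for complex $z$, where $2\cosh t=|z-1|+|z+1|$ and $t\ge0$. A trigonometric polynomial $F$ of degree $k$ satisfies $\|F'\|\le k\|F\|$.

**A.2. The prior** (Bogachev 1998, Steinwart et al. 2006). The Cameron–Martin space $\mathcal H$ of $f$ consists of the functions $\psi=e^{-\zeta x^2}\sum a_jx^j$ with
$$\|\psi\|_{\mathcal H}^2=\sigma^{-2}\sum a_j^2\,j!/(2\zeta)^j<\infty.$$
It embeds continuously and densely in $C^2[0,1]$, so every open ball of $C^2[0,1]$ has positive probability.

For nonzero $\psi\in\mathcal H$, we can write $f=g+N\psi/\|\psi\|_{\mathcal H}$, with $N$ standard normal and independent of $g$. For $\Phi\ge0$,
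$$\mathbb E\Phi(f)=\mathbb E\big[\Phi(f+\psi)\exp(-\|\psi\|_{\mathcal H}N-\|\psi\|_{\mathcal H}^2/2)\big].\tag{4}$$

By A.1 and Cauchy's estimate, a polynomial of degree $k$ has coefficients at most $e^{O(k)}\|p\|$. Hence
$$\|e^{-\zeta x^2}p\|_{\mathcal H}\le e^{O(k)}\sqrt{k!}\,\|p\|.\tag{5}$$

The $j$th Taylor coefficient of $f$ at zero is centered normal, with variance $\sigma^2(2\zeta)^j(2j-1)!!/(j!)^2\le\sigma^2(4\zeta)^j/j!$. Let $p_k$ be the Taylor polynomial of degree $k$. The triangle inequality shows that
$$\|f-p_k\|_{C^1}\text{ has sub-Gaussian norm at most }e^{O(k)}/\sqrt{k!}.\tag{6}$$

Using density, we fix $\varphi\in\mathcal H$ with $|\varphi'-1|\le0.01$ and $|\varphi''|\le0.01$. We write $f=g+Z\varphi$, with $Z$ normal and independent of $g$.

**A.3. Testing** (Bretagnolle and Huber 1979, Kaufmann et al. 2016). Suppose a policy samples doses $x_1,\dots,x_T$ and has finite expected sample size under the fixed curves $f$ and $f+\psi$. For each event $\mathcal E$ determined at stopping,
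$$\mathbb P_f(\mathcal E)+\mathbb P_{f+\psi}(\mathcal E^c)\ge\tfrac12\exp\Big(-\frac1{2\lambda}\mathbb E_f\sum_{t\le T}\psi(x_t)^2\Big).\tag{7}$$

## Appendix B. Proofs

For large $P$, every design we construct takes at most $P^2$ observations and has opportunity cost at most $2P\|f\|$. By Cauchy–Schwarz, negligible events contribute $o(1)$ to its cost, so we discard them.

### B.1. Properties of $\ell$

Differentiation gives $|\ell'|\le1/2$. The function $\ell^2$ is concave, so on $J$ it lies above a tent of height $\ell_J^2$. Therefore
$$|J|/\ell_J\le N_J\le2|J|/\ell_J.\tag{8}$$
We have $K\lesssim\ell^{-1}\lesssim K/\sqrt{x(1-x)}$. These bounds, and direct integration for the exponent 2, give
$$\int_0^1\ell^{-a}\asymp K^a\quad(a=1,\tfrac43,\tfrac32),\qquad\int_0^1\ell^{-2}\asymp K^2\Lambda.\tag{9}$$

### B.2. Polynomials Bounded on the Grid

Let $\rho_k(x)=\max\{\sqrt{x(1-x)}/k,\ k^{-2}\}$. Rakhmanov (2007) proves a bound like part (a) below over a wider range, with a larger constant. We need a constant near one. The proof uses the familiar device of inserting zeros of high order.

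**Lemma 1.** *Let $\deg p\le k$, $0<\eta\le1$, and $c_\eta=\eta/3400$.*

(a) *If $h\le c_\eta\rho_k(x)$, then $|p(x)|\le(1+\eta)\|p\|_G$.*

(b) *If $h\le c_1\rho_k(x)/2$, then $|p(z)|\le C_A\|p\|_G$ for complex $z$ with $|z-x|\le A\rho_k(x)$. The constant $C_A$ depends only on $A$.*

*Proof.* (a) If $h\le c_\eta k^{-2}$, Markov's inequality gives $\|p\|\le\|p\|_G+k^2h\|p\|$, which suffices.

Otherwise, assume by symmetry that $x=\sin^2\alpha$ with $\alpha\le\pi/4$. Then $k\alpha\ge1$ and $h\le c_\eta\alpha/k$. Set $N=\lceil\pi/(8\alpha)\rceil\le2/\alpha$ and $m=\lceil k\alpha\rceil\le2k\alpha$. Define
$$s(t)=\frac{\sin^2(2Nt)}{\sin^2(2N\alpha)},\qquad F(t)=p(\sin^2t)\{s(t)(2-s(t))\}^m.$$
Since $2N\alpha\in[\pi/4,3\pi/4]$, we have $0\le s\le2$. Thus $|F(t)|\le|p(\sin^2t)|$, with equality at $\alpha$.

The function $F$ is an even, $\pi$-periodic trigonometric polynomial of degree at most $34k$. It has zeros of order at least $2m$ at $0$ and $\pi/2$. At distance $t$ from either zero, A.1 and Taylor's theorem bound $|F|$ by
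$$\|F\|(34kt)^{2m}/(2m)!\le\|F\|(17et/\alpha)^{2m}.$$
So $|F|$ attains its maximum at some $t^*\in[\alpha/50,\pi/2-\alpha/50]$.

On this range, $(\sin^2t)'\ge\alpha/50$. A subinterval of length $\eta/(68k)$ with endpoint $t^*$ therefore has an image of length at least $h$, and that image contains a dose. At the corresponding angle, $|F|\ge(1-\eta/2)\|F\|$ by A.1. Hence $|p(x)|\le\|F\|\le(1+\eta)\|p\|_G$.

(b) By (a), $|p|\le2\|p\|_G$ on an interval $[a,1-a]$ with $a(1-a)\le x(1-x)/4$. Map this interval affinely onto $[-1,1]$. Then $x$ maps to a point $y$ with $1-y^2\ge3x(1-x)$, and the disc has radius $r\le3A\rho_k(x)$. On the image disc,
$$t^2\le2\cosh t-2=|z-1|+|z+1|-2\le\min\{2r,\ r^2/(1-y^2)\}.$$
The last bound follows from $|z\mp1|\le\{|z\mp1|^2+(1\mp y)^2\}/\{2(1\mp y)\}$. Thus $kt$ is bounded in terms of $A$, and A.1 applies. ∎

### B.3. Proof of Proposition 1

**Probes.** Suppose a linear functional on polynomials of degree at most $k$ is bounded by $b\|p\|_G$. By linear programming duality, it equals $\sum_{y\in G}w(y)p(y)$ for weights with $\|w\|_1\le b$ and at most $k+1$ nonzero entries.

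Take $\lceil m|w(y)|/\|w\|_1\rceil$ observations at each $y$. The weighted sum of sample averages has mean $\sum w(y)f(y)$ and variance at most $\lambda b^2/m$. We call this a *probe of size $m$*. It uses at most $m+k+1$ observations.

Set $k=\lceil30L\rceil$. By (6), $\|f-p_k\|_{C^1}\le P^{-10}$ outside a negligible event.

**Intervals with $N_J\le1$.** Here we need only $n\ge2(k+1)^2$. By (8), $|J|\le\ell_J$. At the midpoint $x_0$, we therefore have $\ell_J\asymp\ell(x_0)\asymp h+\rho_k(x_0)$.

If $h>c_1\rho_k(x_0)/2$, then $\ell_J\asymp h$ and $J$ contains $O(1)$ doses. Equal sampling at those doses gives (2). This case always applies when $M\le L$.

Otherwise, expand $p(x)=\sum_jb_j(p)\{(x-x_0)/\ell_J\}^j$. Lemma 1(b) and Cauchy's estimate give $|b_j(p)|\lesssim\|p\|_G$. Estimate $b_j$ by a probe of size $n2^{-j-2}$, and let $\hat f$ be the resulting polynomial. This uses at most $n$ observations.

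The estimate of $b_j(p_k)$ has bias $O(P^{-10})$ and normal noise $Z_j$ with standard deviation $O(2^{j/2}/\sqrt n)$. Since $|x-x_0|\le\ell_J/2$ on $J$, (2) holds with
$$U=C\Big(1+\sqrt n\sum_j(j+1)2^{-j}|Z_j|\Big).$$
Its sub-Gaussian norm is bounded by the triangle inequality. In both cases, (2) and (8) imply (1).

**Intervals with $N_J>1$.** Split $J$ into $\lceil N_J\rceil\lesssim L$ intervals with equal integrals of $\ell^{-1}$, and divide the observations equally among them. The maximum of their variables $U$ has sub-Gaussian norm $O(\sqrt{\log(1+N_J)})=O(N_J^{1/4})$. The first bound in (2) now gives (1). ∎

### B.4. Near Ties and Proof of Proposition 2

The next lemma adapts the isolation principle of Mulmuley et al. (1987): a random tilt makes near ties unlikely.

**Lemma 2.** *Let $S'$ be a nonempty finite subset of an interval of length $r$, and let $x^*$ maximize $f$ on $S'$. Define*
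$$\Gamma=\min\{f(x^*)-f(y):y\in S',\ |y-x^*|>r/16\},\qquad\min\emptyset=\infty.$$
*Let $E\ge0$ be independent of $f$.*

(a) *We have $\mathbb P(\Gamma\le E)\lesssim\mathbb E[E]/r$ and $\mathbb E[E;\Gamma\le E]\lesssim\mathbb E[E^2]/r$.*

(b) *If $\hat x$ maximizes $f+\xi$ on $S'$, then $\mathbb E[f(x^*)-f(\hat x);\ \xi\text{ is }E\text{-Lipschitz}]\lesssim r\,\mathbb E[E^2]$.*

*Proof.* Let $X(z)$ be the largest maximizer of $g+z\varphi$ on $S'$. It is nondecreasing, so $\int\{X(z+t)-X(z-t)\}\,dz\le2tr$. Define
$$Q(s)=\max\{|y-x^*|:y\in S',\ f(x^*)-f(y)\le s|y-x^*|\}.$$
Suppose $s>0$ and $y>x^*$ belongs to this set. For every $y'\in S'$ below $(x^*+y)/2$,
$$f(y')-f(y)\le s(y-x^*)<4s\{\varphi(y)-\varphi(y')\}.$$
Thus $X(Z+4s)\ge(x^*+y)/2$. The case $y<x^*$ is symmetric, so
$$Q(s)\le2\{X(Z+4s)-X(Z-4s)\}.$$
Since $Z$ has bounded density, $\mathbb EQ(s)\lesssim sr$.

Now condition on $E$. If $\Gamma\le E$, then $Q(16E/r)>r/16$, and Markov's inequality gives (a). In (b), $f(x^*)-f(\hat x)\le E|\hat x-x^*|\le E\,Q(E)$. ∎

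*Proof of Proposition 2.* The condition $r\ge H$ ensures $L^4\le P\varepsilon\le P$. Take $S'=S\cap J$. In round $j$, (1) bounds differences of errors by $E_j=U_j2^j\varepsilon$.

Suppose a move in round $j$ has positive loss. Then $|\hat x-x^*|>r/8$, so both the loss and $\Gamma$ are at most $f(x^*)-f(\hat x)\le E_j$. If $j\ge1$, the rule for moving also forces $U_j>j+1$. By Lemma 2(a), the expected loss is
$$\lesssim\frac{\varepsilon^2}r\sum_j4^j\,\mathbb E[U_j^2;\ j=0\text{ or }U_j>j+1]\lesssim\frac{\varepsilon^2}r.$$

Suppose instead that the step continues after round $j$. Two candidates more than $r/8$ apart then have estimates within $(j+1)2^j\varepsilon$ of the largest. One of them is more than $r/16$ from $x^*$, so $\Gamma\le(j+1)2^j\varepsilon+E_j$. The expected number of observations after the first round is therefore
$$\lesssim\sum_jn_j(j+1)2^j\varepsilon/r\lesssim P\varepsilon^2/r.$$
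Finally, $P\varepsilon^2\le P^{1/3}N_J^{4/3}\le P^{1/3}r^{1/3}\int_J\ell^{-4/3}$ by Hölder's inequality. ∎

### B.5. Upper Bounds in Theorems 1 and 3

Each design below defines a move at every relevant window that contains a candidate, whether or not that window is visited. Losses telescope along the realized path, so their sum is at most the sum over all such windows.

**Fully sequential trial.** The first rounds along the path cost $O(L^4\log P)$. Summing (3) over windows of length at least $\bar h$ and using (9) gives $O(P^{1/3}\bar h^{-2/3}K^{4/3})$.

If $h<H$, linear interpolation shows that restricting selection to $S$ adds at most $2PH^2\mathbb E\|f''\|\lesssim L\sqrt P$. These bounds give the orders in Theorem 1.

**Fixed sample size.** Take $S=G$ and $n=\lceil K\sqrt{\Lambda P}\rceil$. Call a window *long* if $N_J>1$. Call it *terminal* if it is not long and is either $[0,1]$ or a child of a long window.

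By (8) and $|\ell'|\le1/2$, a long window containing $x$ has length at least $\ell(x)/2$. A terminal window containing $x$ has length in $[\ell(x)/4,2\ell(x)]$. Each point therefore lies in $O(1)$ terminal windows.

At a long window, use $nN_J^{-1/4}/30$ observations and move. By (8), each child satisfies $N_{J'}\le3N_J/4$, so these moves use at most $n/2$ observations in total. At the terminal window, use $n/2$ observations and select the maximizer of $\hat f$. Pad the sample to size $n$.

By Lemma 2(a) and Hölder's inequality, the expected loss at a long window is
$$\lesssim\frac{N_J^{7/4}}{n|J|}\le\frac{|J|^{-1/4}}n\int_J\ell^{-7/4}.$$
By Lemma 2(b), the expected loss at a terminal window is $\lesssim|J|/(n\ell_J^2)$. Each family sums to $O(n^{-1}\int_0^1\ell^{-2})$. Hence $\mathrm{TC}\lesssim n+PK^2\Lambda/n\asymp K\sqrt{\Lambda P}$.

**One stage.** Take $n=\lceil K^{3/2}\sqrt P\rceil$. By (9),
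$$\Sigma:=\sum_{J\text{ terminal}}|J|^{-1/2}\asymp K^{3/2}.$$
Apply Proposition 1 to every terminal $J$ with $n_J=n|J|^{-1/2}/\Sigma$. Then carry out the same moves and final selection using only these data.

A long window $I$ is covered by the terminal windows inside it. Differences of errors on $I$ are thus at most $2(\sum_{J\subseteq I}U_J^2/n_J)^{1/2}$, and its expected loss is $\lesssim|I|^{-1}\sum_{J\subseteq I}n_J^{-1}$. Summing over $I$ and adding the terminal losses gives
$$O\Big(\sum_J\frac1{|J|n_J}\Big)=O(\Sigma^2/n)=O(K^3/n).$$
Hence $\mathrm{TC}\lesssim K^{3/2}\sqrt P$. ∎

### B.6. Lower Bounds in Theorems 1 and 3

For a *gap* $[x,x+h]$ between adjacent doses, write $\delta_xf=\{f(x+h)-f(x)\}/h$.

**Lemma 3.** *For each gap, there are $\psi_x,\tilde\psi_x\in\mathcal H$, of norm at most $P^{1/10}$, with $\delta_x\psi_x=\delta_x\tilde\psi_x=1$ and*
$$|\psi_x(y)|\lesssim\frac1{K(1+K|y-x|)},\qquad\|\tilde\psi_x\|\lesssim\ell(x).$$

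*Proof.* In each case, we find a polynomial $p$ of degree at most $L/10$ with $p(x)=0$. We then normalize $e^{-\zeta y^2}p(y)$ to have slope one across the gap. The norm bound follows from (5).

For $\psi_x$, choose an odd $N\asymp K$ with $N\le\max\{1,K/20\}$, and take $p(y)=\mathcal T_N(y-x)^2/(y-x)$. We have $|\mathcal T_N(z)|=|\sin(N\arcsin z)|\le\min\{1,N|z|\}$. Also $Nh\le1$, so $p(x+h)\gtrsim N^2h$. This gives the first bound.

For $\tilde\psi_x$, let $k=\lfloor L/10\rfloor$ and take $p(y)=\mathcal T_j(1-2y)-\mathcal T_j(1-2x)$ for a suitable $j\le k$. Write $1-2x=\cos(u-v)$ and $1-2(x+h)=\cos(u+v)$. By symmetry, assume $0<v\le u\le\pi/2$. Then
$$h=\sin u\sin v,\qquad|p(x+h)|=2|\sin ju\,\sin jv|.$$

Put $k'=\min\{k,\lfloor\pi/(2v)\rfloor\}$. For $k'/2\le j\le k'$, we have $\sin jv\gtrsim\min\{1,kv\}$. We choose $j$ in this range as follows.

- If $k'u\le\pi/2$, take $j=k'$. Then $\sin ju\gtrsim\min\{1,ku\}$.
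- Otherwise, the least $m$ with $mu\ge\pi/6$ satisfies $m\le k'/2$ and $mu\le\pi/2$. Since $1/2\le\sin mu\le|\sin k'u|+|\sin(k'-m)u|$, one of $j=k'$ and $j=k'-m$ has $|\sin ju|\ge1/4$.

Thus $|p(x+h)|\gtrsim\min\{1,kv,k^2uv\}\gtrsim h/\ell(x)$. The last step uses $\ell\ge\max\{h,L^{-2}\}$ and $\sin u\le2\sqrt{x+h}\lesssim L\ell(x+h/2)\asymp L\ell(x)$. ∎

**Concave curves with a near tie.** By A.2, there is positive probability that $f'$ and $f''$ are uniformly within $0.1$ of $-2x$ and $-2$. By Fubini's theorem, the same holds for $g+z_0\varphi$ for some fixed $z_0$.

For such $g$, let $Z$ range over $[z_0-4,z_0+4]$. Then $f''$ stays in $[-2.5,-1.5]$, while each $\delta_xf$ crosses $[-1,1]$ at speed close to one. Consequently, for $s\le1/2$,
$$\mathbb P(-2.5\le f''\le-1.5,\ -2s\le\delta_xf\le-s)\gtrsim s.\tag{10}$$

**Pairs of curves.** We use only gaps whose midpoints are at least $2P^{-1/5}$ from $0$ and $1$. Over these gaps, $\sum h\asymp1$ and $\sum h\ell(x)^{-2}\asymp K^2\Lambda$. This follows from (9), because the omitted length is $O(P^{-1/5})$ and $\ell^{-2}\le L^4$.

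Assign each gap a number $s=s_x\in[P^{-1},P^{-1/5}]$, with $s_x\asymp s_y$ whenever $|x-y|\le4P^{-1/5}$. Let $\psi$ be either function in Lemma 3. Pair each $f$ in (10) with $\tilde f=f+3s\psi$. Since $s\|\psi\|_{\mathcal H}\le P^{-1/10}$, both curves belong to
$$\mathcal A_x=\{-3\le f''\le-1,\ |\delta_xf|\le2s\},$$
and $\delta_x\tilde f\ge s$.

Selecting a dose above $x$ under $f$ loses at least $sh$, by concavity. If $s>12h$, then $f'\le-s/2$ on $[x+h-s/6,x+h]$, and the loss is at least $s^2/24$. The same bounds hold for selecting a dose at most $x$ under $\tilde f$. Either error therefore costs $\gtrsim Ps\max\{h,s\}$.

**Summing over gaps.** Let $\Phi(f)$ be a policy's conditional expected total cost, or its conditional expected opportunity cost. Let $m_x$ be the infimum of $\Phi(f)+\Phi(\tilde f)$ over these pairs.

Apply (4) with shift $3s\psi$. Its exponential factor is at least $1/2$ outside the negligible event $|N|>\log P$. Together with (10), this gives $\mathbb E[\Phi;\mathcal A_x]\gtrsim s_xm_x$.

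A curve in $\mathcal A_x\cap\mathcal A_y$ has $|x-y|\le|\delta_xf-\delta_yf|\le2(s_x+s_y)$. Hence $\sum_x\mathbf 1_{\mathcal A_x}h/\max\{h,s_x\}\lesssim1$, and
$$\mathbb E\Phi\gtrsim\sum_x\frac{h\,s_x\,m_x}{\max\{h,s_x\}}.\tag{11}$$

**Arbitrary policies.** Use $\psi_x$ and $s=\{K^2/(P\bar h)\}^{1/3}$. Then $s\le H$ and $\max\{h,s\}=\bar h$. Either $\mathbb E_fT\ge K^2/s^2$, or the exponent in (7) is bounded. So
$$m_x\gtrsim\min\{K^2/s^2,\ Ps\bar h\}=Ps\bar h.$$
By (11), $\mathrm{TC}\gtrsim Ps^2=P^{1/3}K^{4/3}\bar h^{-2/3}$. This completes Theorem 1.

**Fixed sample size.** Let $n=\lceil K\sqrt{\Lambda P}\rceil$. A larger trial costs at least $cn$, and a smaller one can be padded without changing its opportunity cost. It therefore suffices to bound the opportunity cost at $T=n$.

Use $\tilde\psi_x$ and $s_x=1/(\ell(x)\sqrt n)$. The exponent in (7) is bounded. By (11), the opportunity cost is $\gtrsim P\sum hs_x^2\asymp PK^2\Lambda/n\asymp n$.

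**One stage.** Similarly, take $T=n=\lceil K^{3/2}\sqrt P\rceil$. Lemma 3 gives $\sum_xh\psi_x(y)^2\lesssim K^{-3}$ for every $y$. The assignments are fixed, so at least half of the gaps satisfy $\sum_t\psi_x(x_t)^2\lesssim n/K^3$.

For those gaps, the choice $s=\sqrt{K^3/n}$ makes the exponent in (7) bounded. By (11), the opportunity cost is $\gtrsim PK^3/n\asymp n$. This completes Theorem 3. ∎

### B.7. Proof of Theorem 2

Let $\beta(x)=2$ in case (i) and $\beta(x)=h\kappa/\sqrt{x(1-x)}$ in case (ii). Both claims state that $\mathrm{TC}^*\sim\chi\Omega$, where
$$\Omega=\nu(c\lambda)^{2/3}P^{1/3}h^{-2}\int_0^1q\beta^{4/3}\asymp M^{2/3}K^{4/3}P^{1/3}.$$
Below, auxiliary parameters $\eta,A,B$ are held fixed while $P\to\infty$.

For $x\in[\eta,1-\eta]$ and $b$ of order $\beta(x)$, set $d=(c\lambda b^2/P)^{1/3}$. The hypotheses and Stirling's formula give, for fixed $a>0$,
$$d=o(h^2),\qquad b/d=(P/M)^{1/3+o(1)},\qquad\sqrt{k!}=(P/M)^{a/3+o(1)}\ \text{ if }k\sim a\kappa.\tag{12}$$

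**Step 1: The flat prior problem.** Let $\chi_B=\inf\int_{-B}^BR$. We show that $\chi<\infty$, that $\chi_B\uparrow\chi$, and that tests of bounded duration approach $\chi$.

Consider a screening rule that looks at the times $4^{-j}$, $j\ge j_0$. It stops and declares the sign of $W$ at the earliest look with $|W(4^{-j})|\ge j2^{-j}$. By Borel–Cantelli, only finitely many looks qualify.

The probability that look $j$ does not qualify has integral $2j2^j$ over $u$. The integrated loss from a wrong sign at look $j$ is at most $2\cdot4^je^{-j^2/2}$. The integrated time and loss of screening are therefore
$$O\Big(\sum_{j\ge j_0}\{j2^{-j}+4^je^{-j^2/2}\}\Big),$$
which is below $\eta$ for large $j_0$. The probability that no look qualifies has Gaussian decay in $u$. Guessing in that event shows that $\chi<\infty$.

Instead of guessing, now run a fresh test that is within $\eta$ of $\chi_B$, truncated at time $B^2$. By Markov's inequality, truncation adds at most $(\chi+\eta)/B$ on $[-B,B]$. By the Gaussian decay, this second test contributes $o(1)$ on $|u|>B$ as $B\to\infty$. The combined test has bounded duration and integrated risk at most $\chi_B+2\eta+o(1)$, which proves the remaining claims.

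**Step 2: Conditioning on a tie.** Let $f^\circ$ denote $f$ conditioned on $f'(x)=0$. Suppose linear functionals $\Delta_P$ of $f$ converge to $f'(x)$ in mean square, and $a_P\to0$. Given $\Delta_P=a_P$, the process has the law of
$$f-(\Delta_P-a_P)\operatorname{Cov}(f(\cdot),\Delta_P)/\operatorname{Var}\Delta_P.$$
The covariance functions converge in $\mathcal H$. This process therefore converges to $f^\circ$ in $C^2$ in probability, jointly with any other linear functional that converges in mean square.

Write $f[x,x',y]$ for a second divided difference, and let $\mu_x=\max_yf^\circ[x,x,y]$. Then $x$ maximizes $f^\circ$ exactly when $\mu_x\le0$.

The process $f^\circ$ is the sum of $f(x)e^{-\zeta(\cdot-x)^2}$ and an independent process. The divided difference of $e^{-\zeta(\cdot-x)^2}$ at $x,x,y$ is negative and bounded away from zero. Thus $\mu_x$ decreases strictly to $-\infty$ as $f(x)$ increases. It follows that $\mu_x$ has no atom and that $q(x)=\mathbb P(\mu_x<0)>0$.

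**Step 3: Perturbations for the lower bound.** For a gap $[x,x+h]\subseteq[\eta,1-\eta]$, put $b=(1-\eta)^3\beta(x)$. We construct $\psi\in\mathcal H$ such that
$$\|\psi\|_G\le1,\qquad\psi(x+h)-\psi(x)=b,\qquad\|\psi\|_{\mathcal H}=o(b/d),\tag{13}$$
and
$$|\psi(y)-\psi(y')|\le C_\eta(b/h)|y-y'|\quad\text{for }y\in G,\ y'\in\{x,x+h\}.\tag{14}$$

In case (i), interpolate the values $-b/2$ at $x$, $b/2$ at $x+h$, and zero elsewhere on $G$ by $e^{-\zeta y^2}p(y)$ with $\deg p<M$. Lagrange's formula gives $\|p\|\le e^{O(M)}$. Since $\limsup M/\kappa<1$, the norm bound follows from (5) and (12). The other properties are immediate.

In case (ii), let $k=\lfloor(1-\eta)\kappa\rfloor$ and
$$p(y)=\pm\mathcal T_k\big((1-\pi/k)(2y-1)+a\big).$$
The zeros of $\mathcal T_k$ are at most $\pi/k$ apart, so we can choose $|a|\le\pi/k$ to make $p(x)=0$. Then $\|p\|\le1$. Since $kh\to0$, a suitable sign gives $p(x+h)\sim kh/\sqrt{x(1-x)}$.

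Multiply $p$ by $e^{-\zeta y^2}p_0(y)$, where $p_0$ is a fixed polynomial that puts this factor in $[1-\eta,1]$. Then scale down so that the increment is $b$. Bernstein's inequality on $[\eta/2,1-\eta/2]$ and boundedness elsewhere give (14). The norm bound again follows from (5) and (12).

**Step 4: Lower bound.** Write
$$u=\{f(x+h)-f(x)\}/d,\qquad f=g_0+u(d/b)\psi.$$
Let $f^{\rm tie}$ denote $f$ conditioned on $u=0$. Given $u$, the process $g_0$ has the law of $f^{\rm tie}-u(d/b)\psi_0$. Here $\psi_0$ is the orthogonal projection of $\psi$ onto the functions in $\mathcal H$ that agree at $x$ and $x+h$.

By (13), this shift has norm $o(1)$ for $|u|\le B$. Apply the Cameron–Martin formula. Outside a set of $g_0$ with probability $o(1)$ under $f^{\rm tie}$, the pair $(g_0,u)$ has density $(1+o(1))\nu d/h$, uniformly for $|u|\le B$. This density is relative to the law of $f^{\rm tie}$ times Lebesgue measure.

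Keep only those remaining $g_0$ for which $\max_yg_0[x,x+h,y]\le-\gamma$, where $\gamma=\sqrt d/h\to0$. By Step 2, their probability under $f^{\rm tie}$ tends to $q(x)$ along gaps converging to $x$.

For such $g_0$ and any other dose $y$,
$$g_0(x)-g_0(y)\ge\gamma(y-x)(y-x-h)\ge\gamma h\max\{|y-x|,|y-x-h|\}.$$
Since $d/h=o(\gamma h)$, (14) shows that $x$ and $x+h$ are the two best doses of $f$ for all $|u|\le B$. The events retained for different gaps are therefore disjoint.

Given $g_0$, an observation at $y$ can be simulated from a Brownian increment with drift $u$ and duration
$$\{d\psi(y)/b\}^2/\lambda\le c/(Pd).$$
Any policy thus yields a sign test with $Pd\,\tau\le cT$, which declares a positive sign when $\mathcal D>x$. A wrong sign entails opportunity cost at least $Pd|u|$. The policy's conditional cost, integrated over $|u|\le B$, is at least $Pd\chi_B$.

Each gap therefore contributes at least $(q(x)-o(1))\nu Pd^2\chi_B/h$. Summing and applying Fatou's lemma, then letting $B\to\infty$ and $\eta\to0$, gives $\liminf\mathrm{TC}^*/\Omega\ge\chi$.

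**Step 5: Pairwise comparisons for the upper bound.** Fix a sign test of bounded duration with $\int R\le\chi+\eta$. It has $\int\operatorname{err}\le2+\int R<\infty$. Consider doses $x$ and $y=x+mh$ in $[\eta,1-\eta]$, where $1\le m\le2A$. Put $b=(1+\eta)^3m\beta(x)$.

In case (i), give weight $1$ to $y$ and $-1$ to $x$.

In case (ii), take $k=\lceil(1+\eta)\kappa\rceil$. Since $kh\to0$, Lemma 1(a) holds on an interval that tends to $[0,1]$. Bernstein's inequality then gives $|p(y)-p(x)|\le b\|p\|_G$ for $\deg p\le k$. Take the corresponding weights from B.3.

In both cases, let $D=\sum_zw(z)f(z)$ and $u=D/d$. By (6) and (12), the bias $D-\{f(y)-f(x)\}$ has root mean square $o(d)$. Its absolute value is at most $\eta d$ outside a negligible event.

Repeat probes of size $L^2$, adding independent noise to make each variance exactly $\lambda b^2/L^2$. Rescaled partial sums, joined by independent Brownian bridges, form a Brownian motion with drift $u$. Each unit of its time costs $(1+o(1))Pd$. Run the sign test to choose between $x$ and $y$.

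If the worse dose wins, then either the test errs or the bias reverses the sign. In the latter event, both $|u|$ and $|f(y)-f(x)|/d$ are at most $\eta$. Apart from $O(L^2)$ for the final probe, the comparison has conditional expected sampling and opportunity cost at most $Pd\tilde R(u)$, where
$$\tilde R=(1+\eta)R+\eta\operatorname{err}+\eta\mathbf 1_{[-\eta,\eta]},\qquad\int\tilde R\le\chi+O(\eta).$$

**Step 6: The design.** First run a pilot on $[0,1]$, using Proposition 1 with $n=P^{1/3}$. It costs $o(\Omega)$. Outside a negligible event, its errors in differences are at most $\varepsilon_0=P^{-1/7}$.

Next, run sequential steps with $S=G$ until the window $J$ is shorter than $2Ah$. By (3), these steps cost $O(A^{-2/3}\Omega)$. Then take the first applicable action below.

- If $J\not\subseteq[\eta,1-\eta]$, finish as in Section 4.2. By (3) and $\ell^{-1}\lesssim K/\sqrt{x(1-x)}$, this adds $O(\eta^{1/3}\Omega)$.
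- If every pilot estimate in $J$ is more than $\varepsilon_0$ below the largest pilot estimate, select the pilot's best dose. It is better than every dose in $J$.
- Otherwise, scan $J$ from left to right, comparing the current winner with the next dose as in Step 5.

By induction, the loss of the scan is at most the sum of the losses of its comparisons. In case (i), the whole design estimates each mean only from sample averages at that dose.

**Step 7: Cost of the scan.** The pair $(x,x+mh)$ is compared only on the event
$$\mathcal E_x=\{f(x)\ge\max\nolimits_{[0,1]}f-2\varepsilon_0-(2A+1)h\|f'\|\}.$$
If $m\ge2$, dose $x$ must also have beaten $x+h$. Let $\mathcal F$ denote these necessary conditions.

Each comparison uses fresh noise, and the density of $D$ is at most $(1+o(1))\nu/(mh)$. The pair therefore contributes at most
$$(1+o(1))\frac{\nu Pd^2}{mh}\int\tilde R(u)\,\mathbb P(\mathcal F\mid D=ud)\,du.\tag{15}$$
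Fix $u$ and let the dose converge to a point $x$. Step 2, with $\Delta_P=D/(mh)$, gives $\limsup\mathbb P(\mathcal E_x\mid D=ud)\le q(x)$.

For $m\ge2$, we show that the probability in (15) tends to zero. Let $D_1$ and $d_1$ belong to the pair $(x,x+h)$. Taylor's theorem and the bias bound give
$$(D_1-D/m)/h^2\longrightarrow-(m-1)f''(x)/2\quad\text{in mean square}.$$
Condition on $D=ud=o(h^2)$. Dose $x$ can beat $x+h$ in two ways.

- First, $D_1\le0$. The upper limit of the probability of $\mathcal E_x\cap\{D_1\le0\}$ is at most $\mathbb P(\mu_x\le0,\ (f^\circ)''(x)\ge0)\le\mathbb P(\mu_x=0)=0$.
- Second, the sign test errs. Its drift $D_1/d_1$ is conditionally normal with standard deviation of order $h^2/d_1\to\infty$, because $f''(x)$ is independent of $f'(x)$. Since $\int\operatorname{err}<\infty$, this probability also tends to zero.

Only adjacent pairs therefore contribute in the limit. After division by $\Omega$, the sum of (15) is an integral over $x\in[\eta,1-\eta]$ and $u$, dominated by a constant multiple of $\tilde R(u)$. The reverse Fatou lemma gives
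$$\limsup\mathrm{TC}^*/\Omega\le(1+\eta)^4(\chi+O(\eta))+O(A^{-2/3}+\eta^{1/3}).$$
Let $A\to\infty$ and $\eta\to0$. With Step 4, this proves $\mathrm{TC}^*/\Omega\to\chi$. Theorem 1 then shows that $\chi>0$. ∎
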